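# A Short Convergence Proof for ProLoRA: LoRA-Aware Error Feedback without Residual Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

ProLoRA compresses federated low-rank adaptation (LoRA) updates with a shared random projection and feeds the compression residual back through a filter that depends on the current model. Its $\mathcal O(1/\sqrt T)$ convergence theorem was proved by splitting the residual into signal and noise, building a Lyapunov function for the signal, and summing the noise by parts. We give a shorter proof that needs none of these steps. We bound one inner product from below in two ways: one bound is effective when the compensated updates are large, and the other when they are small. The proof is self-contained and keeps the original assumptions and the full range of learning rates. It also removes the term $(1-q)\sigma^2/(q^3T)$ from the original rate.

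## 1 Introduction

Error feedback (EF) repairs biased compression by storing the discarded part of an update and adding it to the next one (Stich et al., 2018; Karimireddy et al., 2019). ProLoRA (Anonymous, 2026) adapts EF to federated LoRA fine-tuning: the residual of each factor is damped by a matrix built from the other factor. Theorem 1 of that paper shows that the method converges at the same order in $T$ as uncompressed FedAvg. However, the filter makes the analysis delicate. It changes every round, is correlated with the noise stored in the residual, and can be discontinuous where a factor vanishes.

The original proof handles these difficulties with several auxiliary processes. We show that the sequences generated by the algorithm are enough. This paper offers the following.

- **A simpler proof.** Two lower bounds on one inner product, followed by a case distinction, replace the residual splitting and the Lyapunov function.
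- **A direct treatment of the filter.** A scalar recursion over powers of the filter controls the stored residual and leaves no terminal term.
- **The full theorem.** Our explicit bound has three terms. Each is at most its counterpart in the original five-term bound.

## 2 Related Work

Classical analyses of EF follow a virtual iterate, namely the model minus the residual (Stich et al., 2018; Karimireddy et al., 2019). Stich & Karimireddy (2020) obtain larger step sizes by separating bias from noise in the error, and Li & Li (2023) treat federated training. Stich (2020) observes that a shared linear compressor reduces many workers to one. Damped or partial feedback with scalar coefficients is studied by Wu et al. (2018) and Redie et al. (2026). However, these results do not cover a matrix filter that depends on the iterate.

The closest work is Appendix D of Anonymous (2026), the only earlier proof of this theorem that we know. We borrow its averaged recursion, its use of polarization at the actual iterates (see also Li et al., 2021), and its idea of charging the residual to the movement of a filtered gradient. Our Lemma 2 adapts its Lemma 6, including the observation that a small partner factor forces a small gradient. Its summation by parts is an instance of the Poisson-equation method (Benveniste et al., 1990; Karimi et al., 2019), and our Lemma 4 can be read as a finite truncation of the series solving that equation. Lemma 1 is a standard local-drift estimate (Karimireddy et al., 2020; Li & Li, 2023). All borrowed steps are proved below. Table 1 compares the two arguments.

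**Table 1:** Ingredients of the two proofs.

| Ingredient | Anonymous (2026) | This paper |
|---|---|---|
| Auxiliary residual processes | signal and noise | none |
| Function that is telescoped | loss plus weighted signal energy | loss |
| Treatment of the filter | auxiliary inverse, summation by parts | recursion over its powers |
| Terminal term | estimated separately | absent |
| Terms in the explicit bound | five | three |

## 3 Preliminaries and Problem Formulation

Norms and inner products are Frobenius, summed over blocks, and $\|\cdot\|_{\rm op}$ is the operator norm. The round is always a subscript, so $\mathcal H_t^k$ is the $k$-th power of $\mathcal H_t$.

### 3.1 Federated LoRA Fine-tuning

There are $N$ clients, and the objective is $F=\frac1N\sum_iF_i$. Each LoRA layer enters the losses only through the product $BA$ of its factors $B\in\mathbb R^{m\times r}$ and $A\in\mathbb R^{r\times n}$. We store a layer as $(B^\top,A)$, so the parameter $\theta$ is a list of blocks $\theta[j]$, each with $r$ rows. The *partner* $\bar j$ of block $j$ is the other block of the same layer.

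### 3.2 System Model

Let $q\in(0,1]$ be the compression ratio. As in the original analysis, $q$ and $r$ are the same for all blocks.

**Compressor.** The map $\mathcal C_t$ multiplies each block on the right by the orthogonal projector onto a uniformly random subspace, whose dimension is a fraction $q$ of the ambient dimension. It is shared by all clients and is independent of the past and of the samples in round $t$.

**Filter.** For a matrix $Z$ with $r$ rows, put
$$
S(Z)=\begin{cases}rZZ^\top/\|Z\|^2,&Z\ne0,\\ I_r,&Z=0,\end{cases}\qquad H(Z)=(I_r+qS(Z))^{-1}.
$$
The filter in round $t$ is $(\mathcal H_tx)[j]=H(\theta_t[\bar j])\,x[j]$. Since $0\preceq S(Z)\preceq rI_r$, the operator $\mathcal H_t$ is self-adjoint and $0\preceq\mathcal H_t\preceq\mathcal I$.

**Algorithm.** Fix $\theta_1$ and set the residuals $e_{1,i}=0$. In round $t$, client $i$ starts at $\theta_{t,i}^1=\theta_t$ and takes $E$ stochastic gradient steps $\theta_{t,i}^{a+1}=\theta_{t,i}^a-\eta_lg_{t,i}^a$. ProLoRA then sets
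$$
\widehat\Delta_{t,i}=\theta_t-\theta_{t,i}^{E+1}+\mathcal H_te_{t,i},\qquad
e_{t+1,i}=(\mathcal I-\mathcal C_t)\widehat\Delta_{t,i},\qquad
\theta_{t+1}=\theta_t-\frac{\eta_g}N\sum_{i=1}^N\mathcal C_t\widehat\Delta_{t,i}.\tag{1}
$$

### 3.3 Problem Definition

With $g_t=\nabla F(\theta_t)$, the goal is to bound
$$
G=\frac1T\sum_{t=1}^T\mathbb E\|g_t\|^2.
$$

## 4 Our Method: Two Bounds on One Inner Product

### 4.1 Technical Overview

Let $u_t$ be the rescaled average of the compensated updates, defined in Eq. (2), and put
$$
X=\frac1T\sum_{t=1}^T\mathbb E\langle g_t,u_t\rangle,\qquad U=\frac1T\sum_{t=1}^T\mathbb E\|u_t\|^2.
$$
Smoothness bounds $X$ from above, so we need to bound $X$ from below in terms of $G$.

**Large updates.** Compression removes a fraction $q$ of the energy of $u_t$ on average, and the filter cannot restore it. This gives a lower bound on $X$ that gains a multiple of $qU$ and loses a multiple of the noise variance (Lemma 3). When $U$ is large, the gain covers the loss.

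**Small updates.** Tracing the residual back by one round produces a factor $1-q$ and one more power of the filter. Every such power is positive semidefinite, so it never turns a gradient against itself. Apart from local drift, the only loss comes from the movement of the model, and it is proportional to the step size times $U$ (Lemma 4). When $U$ is small, this loss has the required order.

### 4.2 Details of the Reduction

Write
$$
\eta=E\eta_l,\qquad\gamma=\eta_g\eta,\qquad d_t=\frac1{NE}\sum_{i=1}^N\sum_{a=1}^Eg_{t,i}^a,\qquad z_t=\frac1{\eta N}\sum_{i=1}^Ne_{t,i}.
$$
The maps $\mathcal C_t$ and $\mathcal H_t$ are linear and shared. Averaging Eq. (1) therefore gives $z_1=0$ and
$$
u_t=d_t+\mathcal H_tz_t,\qquad\theta_{t+1}=\theta_t-\gamma\,\mathcal C_tu_t,\qquad z_{t+1}=(\mathcal I-\mathcal C_t)u_t.\tag{2}
$$
Let $\mathbb E_t$ condition on the history at the start of round $t$, and let $\mathbb E_p$ average over $\mathcal C_t$ alone.

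**Proposition 1.** *In every round,*
$$
\begin{aligned}
\mathbb E_p[\theta_{t+1}-\theta_t]&=-\gamma qu_t,&\qquad\mathbb E_p\|\theta_{t+1}-\theta_t\|^2&=\gamma^2q\|u_t\|^2,\\
\mathbb E_p[z_{t+1}]&=(1-q)u_t,&\mathbb E_p\|z_{t+1}\|^2&=(1-q)\|u_t\|^2.
\end{aligned}
$$

## 5 Theoretical Analysis

We use the hypotheses of Anonymous (2026), including the conventions given in its Appendix D.

**Assumption 1 (Smoothness).** *A fixed bounded convex set $\mathcal K$ almost surely contains all local and global iterates, and every point obtained from a global iterate by setting one block to zero. Each $F_i$ is differentiable near $\mathcal K$, and $\nabla F_i$ is $L$-Lipschitz on $\mathcal K$.*

**Assumption 2 (Bounded variance).** *Given the history before it is sampled, $g_{t,i}^a$ has mean $\nabla F_i(\theta_{t,i}^a)$ and variance at most $\sigma^2$. Given the history at the start of a round, the clients sample independently.*

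**Assumption 3 (Bounded gradient dissimilarity).** *For every $t$, $\frac1N\sum_i\|\nabla F_i(\theta_t)-g_t\|^2\le\delta^2$.*

Define
$$
\Delta_F=F(\theta_1)-\inf_{\mathcal K}F,\qquad v=\frac{\sigma^2}{NE},\qquad K_q=1+\frac2q,\qquad D=(1+4r)L\sqrt{1-q}.
$$

**Theorem 1.** *Suppose that Assumptions 1–3 hold and that the positive learning rates satisfy*
$$
\eta_l\le\frac1{8EL\max\{\sqrt{1+2/q},\ \eta_g/q\}}.\tag{3}
$$
*Then, for every $T\ge1$,*
$$
G\le\frac{3\Delta_F}{q\gamma T}+\frac{4\gamma v}q\Big(L+\frac{2D}{\sqrt q}\Big)+10K_qL^2\eta^2\Big(\frac{\sigma^2}E+\delta^2\Big).\tag{4}
$$
*In particular, if $\eta_l=c_l/(E\sqrt T)$ and $\eta_g=c_g\sqrt{EN}$ satisfy Eq. (3), then*
$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\theta_t)\|^2=\mathcal O\left(\frac{\sqrt q\,\Delta_F+\sigma^2}{q^{3/2}\sqrt{TEN}}+\frac{\sigma^2+E\delta^2}{qET}\right),\tag{5}
$$
*with a constant depending only on $L,r,c_l,c_g$.*

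The proof is in Appendix B.3. The original theorem asserts Eq. (5) with the additional nonnegative term $(1-q)\sigma^2/(q^3T)$, so it follows at once. The same holds for the explicit version, Eq. (84) of Anonymous (2026). Each term of our Eq. (4) is at most the corresponding one of its first three terms, and its last two terms are not needed.

## 6 Conclusion

The convergence of ProLoRA follows from the descent inequality and two lower bounds on the alignment between the gradient and the compensated update. The first uses that the filter is a contraction. The second also uses that the filter is positive semidefinite and that filtered gradients vary slowly. Together they give the original theorem with one error term fewer.

# Appendix

## A Proof of Proposition 1

*Proof.* The mean of a uniformly random orthogonal projector commutes with every orthogonal matrix. It is therefore a multiple of the identity, and the trace shows that the multiple is $q$. Thus $\mathbb E_p\mathcal C_t=q\mathcal I$. Both $P=\mathcal C_t$ and $P=\mathcal I-\mathcal C_t$ are orthogonal projectors, so $\|Pu_t\|^2=\langle u_t,Pu_t\rangle$. Since $u_t$ is independent of $\mathcal C_t$, the four identities follow from Eq. (2). □

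## B Proof of Convergence Results

### B.1 Conventions

The hypotheses of Theorem 1 hold throughout. Condition (3) is equivalent to
$$
K_qL^2\eta^2\le\tfrac1{64}\qquad\text{and}\qquad L\gamma\le\tfrac q8.\tag{6}
$$
All second moments below are finite, because the gradients are bounded on $\mathcal K$, the noise has finite variance, and $\|z_{t+1}\|\le\|d_t\|+\|z_t\|$. Put
$$
b_t=\mathbb E_t[d_t]-g_t,\qquad\beta_t=4L^2\eta^2\Big(\mathbb E\|g_t\|^2+\delta^2+\frac{\sigma^2}E\Big),\qquad\beta=\frac1T\sum_{t=1}^T\beta_t.
$$

### B.2 Lemmas and Their Proofs

**Lemma 1 (Local drift).** *We have $\mathbb E\|b_t\|^2\le\beta_t$ and $\mathbb E\|d_t-g_t\|^2\le2\beta_t+2v$.*

*Proof.* Fix $t$ and write $g_{t,i}^a=\nabla F_i(\theta_t)+\rho_i^a+\xi_i^a$, where $\rho_i^a=\nabla F_i(\theta_{t,i}^a)-\nabla F_i(\theta_t)$. By Assumption 2, the sampling errors $\xi_i^a$ satisfy $\mathbb E_t\xi_i^a=0$, are pairwise orthogonal in mean square, and have second moments at most $\sigma^2$.

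Let $R_i=\max_{a\le E}\mathbb E\|\rho_i^a\|^2$. Smoothness gives $\|\rho_i^a\|\le L\eta_l\|\sum_{c<a}g_{t,i}^c\|$. Splitting this sum into its three parts, we get
$$
R_i\le3L^2\eta^2\big(\mathbb E\|\nabla F_i(\theta_t)\|^2+R_i+\sigma^2/E\big).
$$
Since $3L^2\eta^2\le1/4$, this implies $R_i\le4L^2\eta^2(\mathbb E\|\nabla F_i(\theta_t)\|^2+\sigma^2/E)$. Assumption 3 gives $\frac1N\sum_i\|\nabla F_i(\theta_t)\|^2\le\|g_t\|^2+\delta^2$, so $\frac1N\sum_iR_i\le\beta_t$.

Now $d_t-g_t=\bar\rho+\bar\xi$, where the bars denote averages over $(i,a)$. Jensen's inequality gives $\mathbb E\|\bar\rho\|^2\le\beta_t$, and orthogonality gives $\mathbb E\|\bar\xi\|^2\le v$. As $b_t=\mathbb E_t\bar\rho$, both claims follow. □

**Lemma 2 (Powers of the filter).** *For every integer $k\ge1$,*
$$
\|\mathcal H_{t+1}^kg_{t+1}-\mathcal H_t^kg_t\|\le(1+4rqk)L\,\|\theta_{t+1}-\theta_t\|.
$$

*Proof.* Fix a block $j$, and let $Z=\theta_t[\bar j]$ and $Z'=\theta_{t+1}[\bar j]$. Write $S,H$ and $S',H'$ for the corresponding matrices. We first show that
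$$
\|Z\|\,\|S-S'\|_{\rm op}\le4r\|Z-Z'\|.\tag{7}
$$
If $Z=0$ or $Z'=0$, this follows from $\|S-S'\|_{\rm op}\le r$. Otherwise, put $Y=Z/\|Z\|$ and $Y'=Z'/\|Z'\|$. Then
$$
S-S'=r\big(Y(Y-Y')^\top+(Y-Y')Y'^\top\big),\qquad\|Z\|(Y-Y')=Z-Z'+(\|Z'\|-\|Z\|)Y'.
$$
Hence $\|S-S'\|_{\rm op}\le2r\|Y-Y'\|$ and $\|Z\|\|Y-Y'\|\le2\|Z-Z'\|$, which proves Eq. (7).

The matrices $H,H'$ are contractions and $H-H'=qH(S'-S)H'$. Replacing one factor at a time gives $\|H^k-H'^k\|_{\rm op}\le kq\|S-S'\|_{\rm op}$.

When block $\bar j$ is zero, $F$ does not depend on block $j$, so its gradient in that block vanishes. Comparing $\theta_t$ with the point obtained by zeroing block $\bar j$, Assumption 1 gives $\|g_t[j]\|\le L\|Z\|$. Together with Eq. (7), this yields
$$
\|(H^k-H'^k)\,g_t[j]\|\le4rqkL\,\|Z-Z'\|.
$$
Squaring and summing over $j$ gives $\|(\mathcal H_{t+1}^k-\mathcal H_t^k)g_t\|\le4rqkL\|\theta_{t+1}-\theta_t\|$. Adding $\|\mathcal H_{t+1}^k(g_{t+1}-g_t)\|\le L\|\theta_{t+1}-\theta_t\|$ finishes the proof. □

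**Lemma 3 (First lower bound).** *We have $2X\ge G+\frac{3q}4U-2K_q\beta-2v$.*

*Proof.* By Eq. (2), $u_t-g_t=(d_t-g_t)+\mathcal H_tz_t$, and $\mathcal H_tz_t$ is known at the start of round $t$. Lemma 1 and the inequality $2\langle b_t,\mathcal H_tz_t\rangle\le\frac4q\|b_t\|^2+\frac q4\|z_t\|^2$ give
$$
\begin{aligned}
\mathbb E\|u_t-g_t\|^2&=\mathbb E\|d_t-g_t\|^2+2\mathbb E\langle b_t,\mathcal H_tz_t\rangle+\mathbb E\|\mathcal H_tz_t\|^2\\
&\le2K_q\beta_t+2v+\big(1+\tfrac q4\big)\mathbb E\|z_t\|^2.
\end{aligned}
$$
By Proposition 1 and $z_1=0$, we have $\frac1T\sum_{t=1}^T\mathbb E\|z_t\|^2\le(1-q)U$. Also $(1+\frac q4)(1-q)\le1-\frac{3q}4$. The claim follows by taking expectations in $2\langle g_t,u_t\rangle=\|g_t\|^2+\|u_t\|^2-\|u_t-g_t\|^2$ and averaging over $t$. □

**Lemma 4 (Second lower bound).** *We have $2X\ge G-\frac\beta q-\frac{2D\gamma}{\sqrt q}U$.*

*Proof.* For $0\le k\le T$, define
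$$
X_k=\frac1T\sum_{t=1}^{T-k}\mathbb E\langle\mathcal H_t^kg_t,u_t\rangle,
$$
so that $X_0=X$ and $X_T=0$. Fix $k<T$. Substitute $u_t=d_t+\mathcal H_tz_t$, use $z_1=0$, and shift the index in the second sum:
$$
TX_k=\sum_{t=1}^{T-k}\mathbb E\langle\mathcal H_t^kg_t,\,g_t+b_t\rangle+\sum_{t=1}^{T-k-1}\mathbb E\langle\mathcal H_{t+1}^{k+1}g_{t+1},\,z_{t+1}\rangle.\tag{8}
$$
For the first sum, any self-adjoint $P$ with $0\preceq P\preceq\mathcal I$ satisfies
$$
2\langle Pg,g+b\rangle=\langle Pg,g\rangle+\langle P(g+b),g+b\rangle-\langle Pb,b\rangle\ge\langle Pg,g\rangle-\|b\|^2.
$$
Taking $P=\mathcal H_t^k$ and using Lemma 1, the first sum is at least $\frac T2(G\,\mathbf 1_{k=0}-\beta)$.

For the second sum, Cauchy–Schwarz and Proposition 1 give
$$
\mathbb E\big[\|\theta_{t+1}-\theta_t\|\,\|z_{t+1}\|\big]\le\gamma\sqrt{q(1-q)}\;\mathbb E\|u_t\|^2.
$$
Put $\epsilon_k=(1+4rq(k+1))L\gamma\sqrt{q(1-q)}$. By Lemma 2 and then Proposition 1,
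$$
\begin{aligned}
\mathbb E\langle\mathcal H_{t+1}^{k+1}g_{t+1},z_{t+1}\rangle&\ge\mathbb E\langle\mathcal H_t^{k+1}g_t,z_{t+1}\rangle-\epsilon_k\mathbb E\|u_t\|^2\\
&=(1-q)\,\mathbb E\langle\mathcal H_t^{k+1}g_t,u_t\rangle-\epsilon_k\mathbb E\|u_t\|^2.
\end{aligned}
$$
Thus Eq. (8) yields
$$
X_k-(1-q)X_{k+1}\ge\tfrac12(G\,\mathbf 1_{k=0}-\beta)-\epsilon_kU.
$$
Multiply by $(1-q)^k$, with $0^0=1$, and sum over $0\le k<T$. The left side telescopes to $X$. Since $\sum_{k\ge0}(1-q)^k=1/q$ and $\sum_{k\ge0}(k+1)(1-q)^k=1/q^2$,
$$
X\ge\frac G2-\frac\beta{2q}-\frac{1+4r}qL\gamma\sqrt{q(1-q)}\;U=\frac G2-\frac\beta{2q}-\frac{D\gamma}{\sqrt q}U.\qquad\square
$$

### B.3 Proof of Theorem 1

*Proof.* Smoothness on the convex set $\mathcal K$ and Proposition 1 give
$$
\mathbb EF(\theta_{t+1})\le\mathbb EF(\theta_t)-\gamma q\,\mathbb E\langle g_t,u_t\rangle+\tfrac12L\gamma^2q\,\mathbb E\|u_t\|^2.
$$
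Summing over $t$, we obtain
$$
2X\le\frac{2\Delta_F}{q\gamma T}+L\gamma U.\tag{9}
$$
Let $R=\frac{2\Delta_F}{q\gamma T}+2K_q\beta$. Combine Eq. (9) with Lemma 3, using $L\gamma\le q/8$, and separately with Lemma 4, using $1/q\le2K_q$:
$$
G\le R+2v-\frac{5q}8U,\qquad\qquad G\le R+\gamma\Big(L+\frac{2D}{\sqrt q}\Big)U.
$$
If $U\ge16v/(5q)$, the first inequality gives $G\le R$. Otherwise we insert $U<16v/(5q)$ into the second. In both cases,
$$
G\le\frac{2\Delta_F}{q\gamma T}+2K_q\beta+\frac{16\gamma v}{5q}\Big(L+\frac{2D}{\sqrt q}\Big).
$$
By Eq. (6), $2K_q\beta\le G/8+8K_qL^2\eta^2(\sigma^2/E+\delta^2)$. Move $G/8$ to the left and multiply by $8/7$. Since $16/7\le3$, $128/35\le4$ and $64/7\le10$, this proves Eq. (4).

Finally, substitute $\eta=c_l/\sqrt T$ and $\gamma=c_lc_g\sqrt{EN/T}$ into Eq. (4). Using $K_q\le3/q$ and $L+2D/\sqrt q\le(3+8r)L/\sqrt q$, we get
$$
G\le\frac{3\Delta_F}{c_lc_g\,q\sqrt{TEN}}+\frac{4(3+8r)Lc_lc_g\,\sigma^2}{q^{3/2}\sqrt{TEN}}+\frac{30L^2c_l^2(\sigma^2+E\delta^2)}{qET},
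$$
which gives Eq. (5). □
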